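# The minimax rate of bandwidth selection based on untrimmed ASE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a kernel density estimator on $R^d$ with a smooth, compactly supported second order kernel that does not vanish at the origin. Let $\hat h_0$ minimize its average square error (ASE), weighted by $1/f$ and not trimmed. We determine how accurately $\hat h_0$ can be estimated over sufficiently large balls of densities that have Hölder smoothness $s>2$ and, together with their derivatives, are $O(|x|^{-d-\tau})$. The minimax relative error is of order

$$n^{-d/(2d+8)}+n^{-(2s-4)/(d+4)}+n^{d/\tau-4/(d+4)}$$

whenever this tends to zero, and least squares cross validation attains it. Otherwise no selector is uniformly consistent. In one dimension, the rate $n^{-1/10}$ known for integrated square error thus carries over to these classes if and only if $s\ge 9/4$ and $\tau\ge 10/7$. No selector has a rate of convergence that holds at every compactly supported, twice continuously differentiable density.

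*Keywords:* Average square error, Bandwidth selection, Cross validation, Minimax lower bound.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $R^d$, and let

$$\hat f_h(x)=n^{-1}\sum_{i=1}^n K_h(x-X_i),\qquad K_h(x)=h^{-d}K(x/h),$$

be the kernel estimator with bandwidth $h$. Its accuracy may be measured by the integrated square error (ISE), $d_I(h)=\int(\hat f_h-f)^2$, or by the average square error (ASE),

$$d_A(h)=n^{-1}\sum_{j=1}^n[\hat f_h(X_j)-f(X_j)]^2f(X_j)^{-1}w(X_j).$$

For $d=1$, Kim (2000) stated a limit theorem according to which the Kullback-Leibler method finds the minimizer of ASE with relative error $n^{-1/10}$, just as least squares cross validation finds the minimizer of ISE. The constants in that theorem are those of the weight $w\equiv1$, and its hypotheses put no lower bound on $f$. Higher dimensions were left open.

We take $w\equiv1$ and ask what any bandwidth selector can achieve, in any dimension. The answer differs from the one for ISE. The sum $n^{-1}\sum\phi(X_j)/f(X_j)$ is a Horvitz-Thompson (1952) estimate of the integral of $\phi$ over $\{f>0\}$. Where $f$ is tiny, a few observations stand for a large volume, and the data do not reveal how large. These observations may lie in the tails or in narrow gaps of the support. We show that each possibility imposes a lower bound, and that these two bounds and the classical one together give the exact minimax rate.

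## 2. THEORETICAL RESULTS

The first order equivalence of ASE and integrated errors was studied by Hall (1982), Marron (1986) and Marron and Härdle (1986), and its fluctuations by Kim (1997). Marron (1987) proved the optimality of the Kullback-Leibler method for weights supported where $f$ is bounded below, and Hall (1987) showed how tails affect that method. For the minimizer of ISE with $d=1$, Hall and Marron (1987a) obtained the rate $n^{-1/10}$ without any positivity condition. Hall and Marron (1987b) showed that this rate is best possible, and Hall and Johnstone (1992) studied the best constant. The multivariate cross validation rate is $n^{-d/(2d+8)}$; see Sain, Baggerly and Scott (1994). We know of no published lower bound for the minimizer of ASE.

Put $h_n=n^{-1/(d+4)}$ and $H_n=[n^{-1/d+\delta},n^{-\delta}]$, where $0<\delta<1/\{d(d+4)\}$. Let $\hat h_0$, $\hat h_I$ and $\hat h_C$ be the minimizers over $H_n$ of $d_A$ (with $w\equiv 1$), of $d_I$, and of the criterion of Rudemo (1982) and Bowman (1984),

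$$CV(h)=\int\hat f_h^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

In case of ties, an inequality inside a probability is required to hold for all minimizers. A *selector* $\hat h$ is any sequence of measurable functions of the sample. We use the following conditions.

(i) $K$ is even, three times continuously differentiable and supported in the unit ball. Also $\int K=1$, $K(0)\neq0$, and $\int zz^{\top}K(z)dz$ is $2k$ times the identity matrix, with $k\ne0$.

(ii) $f$ belongs to $\mathcal F=\mathcal F(s,\tau,L)$, where $s>2$ and $0<\tau\le\infty$. For finite $\tau$ this is the class of densities with

$$\|f\|_{C^s(B(x,1))}\le L(1+|x|)^{-d-\tau}\quad\text{for all }x.$$

For $\tau=\infty$ it is the class of densities supported in the unit ball with $\|f\|_{C^s(R^d)}\le L$.

Here $B(x,r)$ is the closed ball of center $x$ and radius $r$. The $C^s$ norm is the sum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorms, of exponent $s-\lceil s\rceil+1$, of the highest of these. Set

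$$r_n=h_n^{d/2}+h_n^{2s-4}+h_n^4n^{d/\tau}. \tag{2.1}$$

**Theorem 1.** *Assume (i), and let $s>2$, $0<\tau\le\infty$ and $L\ge L_0(d,s,\tau)$. If $\rho_n\to0$ and $\rho_n/r_n\to0$, then*

$$\inf_{\hat h}\sup_{f\in\mathcal F}P_f\big(|\hat h/\hat h_0-1|>\rho_n\big)\to1.$$

*In particular, if $\tau\le d(d+4)/4$, no selector has $\hat h/\hat h_0\to1$ in probability uniformly over $\mathcal F$.*

**Theorem 2.** *Under (i) and (ii), $\hat h_C/\hat h_I-1=O_p(h_n^{d/2})$. If also $\tau>d(d+4)/4$, then*

$$\hat h_0/\hat h_I-1=O_p\big(h_n^{2s-4}+h_n^4n^{d/\tau}+n^{-1/3}\big), \tag{2.2}$$

*and $\hat h_C/\hat h_0-1=O_p(r_n)$. All three bounds are uniform over $\mathcal F$.*

The last theorem concerns a fixed density. Let $\mathcal X$ be the set of twice continuously differentiable densities on $R^d$ supported in the unit ball. It is a complete metric space under the $C^2$ norm.

**Theorem 3.** *Assume (i). For every selector $\hat h$ and every sequence $\rho_n\to0$, there is a dense $G_\delta$ set of densities $f\in\mathcal X$ for which*

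$$\limsup_{n\to\infty}P_f\big(|\hat h/\hat h_0-1|>\rho_n\big)=1.$$

By Theorems 1 and 2, the ISE rate $h_n^{d/2}$ is attainable for ASE exactly when

$$s\ge2+d/4\qquad\text{and}\qquad 2d(d+4)/\tau\le8-d.$$

For $d=1$ these conditions are $s\ge9/4$ and $\tau\ge10/7$. For $d\ge9$ they never hold, and no value of $s$ or $\tau$ gives a rate better than $n^{-4/(d+4)}$.

Now let $d=1$. Hall and Marron (1987a) proved that $n^{3/10}(\hat h_C-\hat h_I)$ is asymptotically normal when $f$ is bounded, $f'$ and $f''$ are bounded and integrable, and $f''$ is uniformly continuous. Their kernels include those in (i). Kim's theorem has the same hypotheses and the same limit. If $f\in\mathcal F$ with $s>9/4$ and $\tau>10/7$, then (2.2) shows that $n^{3/10}(\hat h_C-\hat h_0)$ also has this limit. On the other hand, every $f\in\mathcal X$ satisfies those hypotheses. Theorem 3 therefore shows that, for $w\equiv1$, they do not suffice for any selector to have any rate. The same holds for every weight equal to one on $[-1,1]$.

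The Kullback-Leibler criterion uses the function $u=wf$, so it is not a statistic when $w$ is prescribed. Our results do not concern the version in which $u$ is prescribed and $f$ is bounded below on its support.

## 3. PROOFS

The letters $c,C$ denote positive constants that do not depend on $n$, $h$ or $f\in\mathcal F$. We write $|B|$ for Lebesgue measure, and $a_n\ll b_n$ for $a_n/b_n\to0$. Set

$$v=(nh^d)^{-1},\qquad m=h^4+v,\qquad \partial=h\,\frac{\partial}{\partial h}.$$

For a bounded even function $J$ supported in the unit ball, and a set $B$, define

$$e_J(x)=n^{-1}\sum_iJ_h(x-X_i)-f(x)\int J,\qquad b_J=Ee_J,$$

$$S_{J,B}(h)=n^{-1}\sum_{j:X_j\in B}\frac{e_J(X_j)^2}{f(X_j)},\qquad \mu_B(h)=v\int K^2\int_Bf+k^2h^4\int_B(\Delta f)^2.$$

Thus $d_A=S_{K,R^d}$. With $TJ(z)=-d\,J(z)-z\cdot\nabla J(z)$ we have $\partial^le_K=e_{T^lK}$ for $l\le3$.

By Leibniz's rule and polarization, $\partial^lS_{K,B}$ is a fixed linear combination of finitely many $S_{J,B}$, and $\partial^l\int_Be_K^2$ is the same combination of the $\int_Be_J^2$. Hence first moment bounds proved for every $J$ apply to three derivatives. They give uniform bounds for two derivatives through

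$$\sup_{h\in I}|F(h)|\le C\int_I(|F|+|\partial F|)\,dh/h, \tag{3.1}$$

where $C$ depends only on the ratio of the endpoints of the interval $I$. The proofs use Lemmas 1 to 4 below.

**Proof of Theorem 1.** Increasing $\rho_n$ if necessary, assume $\rho_n\ge h_n^d$. Let $f_*$ be a $C^\infty$ density supported in a ball $B_*$ that is centered at the origin and has radius less than one. Let $D$ be a closed ball inside the unit ball and disjoint from $B_*$. Let $\mu_*$ be $\mu_{R^d}$ computed at $f_*$. Its minimizer $h_*$ is a constant multiple of $h_n$. Put $I_n=[h_*/a,ah_*]$, where $a\in(1,2)$ is fixed in Step 5.

Take $L_0$ larger than the norm of $f_*$ in (ii). The densities below converge to $f_*$ in that norm, so they eventually lie in $\mathcal F$.

*Step 1. A criterion.* Consider densities $f_\theta$, $0\le\theta\le1$, that depend on $n$ and have a common zero set. Let $P_\theta$ be the law of the sample, and let $d_\theta$ be $d_A$ computed with $f_\theta$. Suppose the following hold.

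(a) $n\int(f_\theta-f_{\theta'})^2/f_{\theta'}\le C$ for all $\theta,\theta'$.

(b) For each $\theta$, under $P_\theta$, all minimizers of $d_\theta$ are $h_*(1+o_p(1))$, and $\sup_{I_n}|\partial^2d_\theta|=O_p(h_n^4)$.

(c) For $\theta\ne\theta'$, $\inf_{I_n}|\partial(d_\theta-d_{\theta'})|/(h_n^4\rho_n)\to\infty$ in $P_0$-probability.

We claim that then

$$\inf_{\hat h}\sup_\theta P_\theta\big(|\hat h/\hat h_0-1|>\rho_n\big)\to1. \tag{3.2}$$

By (a) the likelihood ratios have bounded second moments, so $P_\theta(E)\le CP_{\theta'}(E)^{1/2}$ for every event $E$. Thus (b) and (c) hold under each of these laws. If $h_\theta$ and $h_{\theta'}$ are minimizers of $d_\theta$ and $d_{\theta'}$ in the interior of $I_n$, then

$$|\partial(d_\theta-d_{\theta'})(h_{\theta'})|=|\partial d_\theta(h_{\theta'})-\partial d_\theta(h_\theta)|\le\sup_{I_n}|\partial^2d_\theta|\;|\log(h_\theta/h_{\theta'})|.$$

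Hence $|\log(h_\theta/h_{\theta'})|/\rho_n\to\infty$ in probability.

Fix distinct $\theta_1,\ldots,\theta_M$. Let $E_i$ be the event that $|\hat h/h-1|\le\rho_n$ for some minimizer $h$ of $d_{\theta_i}$. There is an event $\Omega_n$, not depending on $\hat h$ and of probability tending to one, on which the $E_i$ are disjoint. For some $i$ we have $P_0(E_i\cap\Omega_n)\le1/M$, and so $P_{\theta_i}(E_i)\le CM^{-1/2}+o(1)$. Letting $M\to\infty$ proves (3.2).

To check (c) we use the identity

$$\partial(d_\theta-d_{\theta'})=\frac2n\sum_j\hat f_h(X_j)\,\partial\hat f_h(X_j)\Big[\frac1{f_\theta(X_j)}-\frac1{f_{\theta'}(X_j)}\Big]. \tag{3.3}$$

*Step 2. The case $\rho_n\ll h_n^{d/2}$.* Here we use the root-$n$ perturbation familiar from the ISE lower bounds cited in Section 2. Choose $f_*$ so that $\Delta f_*$ is not constant on $\{f_*>0\}$. Take $\psi\in C^\infty$ with compact support in that set, $\int\psi=0$ and $\int\psi\Delta f_*\ne0$. Let $f_\theta=f_*+\theta n^{-1/2}\psi$. Then (a) is clear, and (b) follows from Lemma 4.

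The bracket in (3.3) is $(\theta'-\theta)n^{-1/2}\psi f_*^{-2}(1+O(n^{-1/2}))$. Under $P_0$ write $\hat f_h=f_*+e_K$ and $\partial\hat f_h=e_{TK}$. By the Cauchy-Schwarz inequality and the last assertion of Lemma 4, (3.3) equals $2(\theta'-\theta)n^{-1/2}\{V(h)+o_p(h_n^2)\}$ uniformly on $I_n$, where

$$V(h)=n^{-2}\sum_{i,j}(TK)_h(X_j-X_i)\,\psi(X_j)/f_*(X_j).$$

The diagonal terms sum to $O(v)$. The others form a $U$-statistic with mean $2kh^2\int\psi\Delta f_*+o(h^2)$. This statistic and its derivative $\partial$ have variance $O(n^{-1}+n^{-2}h^{-d})=o(h_n^4)$. By (3.1), $\inf_{I_n}|V|\ge ch_n^2$ with probability tending to one. Since $n^{-1/2}h_n^2=h_n^{4+d/2}$, (c) follows.

*Step 3. Stray observations.* The remaining two families have the form

$$f_\theta=(1-\pi_\theta)f_*+p+n^{-1}(N+\theta\sqrt N)\,q.$$

Here $N\to\infty$, $N\le\log n$, $q$ is a density, $p\ge0$, $\int p\to0$, and $\pi_\theta$ makes the total mass one. The supports of $p$ and $q$ are disjoint. Their union $\Sigma$ stays at distance at least $c$ from $B_*$. The left side of (a) is at most $1+O(N/n)$, so (a) holds.

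For (b), split $d_\theta=S_{K,B_*}+S_{K,\Sigma}$. For large $n$, the law of the processes $S_{J,B_*}$ on $H_n$ is unchanged if the mass $\pi_\theta$ is moved to a fixed smooth bump in $D$. So Lemma 4 applies to them. It gives $\partial^lS_{K,B_*}=\partial^l\mu_*+o_p(m)$ uniformly on $H_n$, for $l\le2$.

Let $\gamma$ be the supremum of $f_1$ on $\Sigma$. Given $X_j=x\in\Sigma$, the variable $e_J(X_j)$ has mean $O(\gamma+v)$ and variance $O(v\gamma)$. Hence $ES_{J,\Sigma}\le C|\Sigma|(\gamma+v)^2$. Suppose that

$$|\Sigma|(\gamma+h_n^4)^2\ll h_n^4. \tag{3.4}$$

Then $S_{K,\Sigma}$ and its first two derivatives are $o_p(h_n^4)$ uniformly on $I_n$. Since $S_{K,\Sigma}\ge0$ on all of $H_n$, (b) follows.

For (c), call an observation *stray* if it lies in the support of $q$. With probability tending to one there are at least $N/2$ strays. At each of them the bracket in (3.3) has the sign of $\theta'-\theta$ and modulus at least $cn|\theta-\theta'|N^{-3/2}/\|q\|_\infty$.

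The bracket vanishes at observations in the support of $p$. On $B_*$ its modulus is at most $C\sqrt N/(nf_0)$. By the Cauchy-Schwarz inequality and Lemma 4, the observations in $B_*$ contribute $O_p(\sqrt Nh_n^2/n)$ to (3.3), uniformly on $I_n$. This is $o_p(h_n^4\rho_n)$, because $\rho_n\ge h_n^d$.

So (c) holds if, with probability tending to one, the products $\hat f_h\,\partial\hat f_h$ at all strays and all $h\in I_n$ have a common sign and modulus at least $\zeta_n$, where

$$\zeta_n/\|q\|_\infty\gg\sqrt N\,h_n^4\rho_n. \tag{3.5}$$

*Step 4. The case $\rho_n\ll h_n^4n^{d/\tau}$.* Let $\chi$ be a smooth density supported in $D$. Take $p=0$ and $q(x)=R^{-d}\chi(x/R)$. If $\tau=\infty$, let $R=1$. Otherwise choose $R\ge1$ with

$$\rho_n\ll h_n^4R^d\ll\min(1,h_n^4n^{d/\tau}),$$

so that $R^\tau\ll n$. Let $N$ grow so slowly that $\sqrt N\rho_n\ll h_n^4R^d$ and $NR^\tau\ll n$, reading $R^\tau=1$ if $\tau=\infty$. The norm of $f_\theta-f_*$ in (ii) is then $O(NR^\tau/n)=o(1)$. Also $|\Sigma|\le CR^d$ and $\gamma\le Ch_n^4$, which gives (3.4).

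The probability that two strays lie within $2h_*$ of each other is $O(N^2h_n^d)=o(1)$. When no two do, every stray has $\hat f_h=K(0)v$ and $\partial\hat f_h=-dK(0)v$ throughout $I_n$. We may take $\zeta_n=ch_n^8$, and (3.5) holds because $\|q\|_\infty\le CR^{-d}$.

*Step 5. The case $\rho_n\ll h_n^{2s-4}$, with $2\le s<4$.* We include $s=2$ for use in Theorem 3.

Both $K$ and $TK$ are nonzero near the origin. So there is a smooth density $\phi$, supported in the unit ball and vanishing near the origin, with $\int K\phi\ne0$ and $\int(TK)\phi\ne0$. By continuity we can fix $a\in(1,2)$ and $\epsilon_0\in(0,1)$ with two properties. The ball $B(0,\epsilon_0)$ misses the support of $\phi$. Each of $K_t*\phi(y)$ and $(TK)_t*\phi(y)$ has constant sign and is bounded away from zero for $|y|\le\epsilon_0$ and $1/a\le t\le a$.

Let $\chi$ now be a smooth density supported in $B(0,\epsilon_0)$. Take $\nu\asymp h_n^{-d}$ points $x_i$, at mutual distances at least $5h_*$, with $B(x_i,h_*)\subset D$. Set

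$$p(x)=\alpha h_*^2\sum_i\phi\Big(\frac{x-x_i}{h_*}\Big),\qquad q(x)=\frac1{\nu h_*^d}\sum_i\chi\Big(\frac{x-x_i}{h_*}\Big).$$

Choose $\alpha$ with $\max(h_n^2,\rho_n^{1/2})\ll\alpha\ll h_n^{s-2}$. Then let $N$ grow so slowly that $\sqrt N\rho_n\ll\alpha^2$ and $N^2h_n^2\ll\alpha$. The $f_\theta$ are supported in the unit ball, and

$$\|f_\theta-f_*\|_{C^s}=O(\alpha h_n^{2-s}+Nn^{-1}h_n^{-s})=o(1).$$

Also $\|q\|_\infty\le C$ and $\gamma\le C\alpha h_n^2$, so (3.4) holds.

Condition on $X_j=x_i+h_*y$ being a stray, and write $h=th_*\in I_n$. For $l\le2$, the difference

$$\partial^l\hat f_h(X_j)-\alpha h_*^2\,(T^lK)_t*\phi(y)$$

has mean $O(h_n^4)$ and variance $O(\alpha h_n^6)$. By (3.1), for $l=0,1$ its supremum modulus over $I_n$ has expectation $O(\alpha^{1/2}h_n^3)$. The expected number of strays is $N$. So, for any fixed $\epsilon>0$, Markov's inequality shows that this supremum exceeds $\epsilon\alpha h_*^2$ at some stray with probability $O(Nh_n\alpha^{-1/2})=o(1)$. We may therefore take $\zeta_n=c\alpha^2h_n^4$, and (3.5) holds.

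To finish, note that the three terms of (2.1) are powers of $n$. Use Step 2 if the first is a largest term, and Step 4 if the third is. Otherwise $s<4$ and Step 5 applies. If $\tau\le d(d+4)/4$, then $r_n\ge1$ and every $\rho_n\to0$ is allowed. This excludes a uniformly consistent selector, since such a selector would attain some rate $\rho_n\to0$. □

**Proof of Theorem 2.** A class with $s>4$ is contained in one with $s=4$, and the asserted rates are the same. So assume $s\le4$.

There is a ball $B_0$ with $\int_{B_0}f\ge c$ and $\int_{B_0}(\Delta f)^2\ge c$ for all $f\in\mathcal F$. The first bound follows from (ii). If the second failed for every ball, the Arzelà-Ascoli theorem would give a bounded harmonic density, contrary to Liouville's theorem. Hence $\mu_{B_0}$, $\mu_{R^d}$ and $\partial^2\mu_{R^d}$ all lie between $cm$ and $Cm$.

Let $I=[h_n/a,ah_n]$, now with $a$ a large constant. By Lemma 4, with probability tending to one, $\hat h_I$ and $\hat h_C$ are interior to $I$ and $\partial^2d_I\ge ch_n^4$ on $I$. Then

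$$ch_n^4|\log(\hat h_C/\hat h_I)|\le|\partial d_I(\hat h_C)|\le\sup_I|\partial(CV-d_I)|. \tag{3.6}$$

The right side is $O_p(h_n^{4+d/2})$ by Lemma 3 and (3.1). This proves the first assertion.

Let $\epsilon_n$ be the rate in (2.2). It tends to zero when $\tau>d(d+4)/4$. Given $\epsilon>0$, take $B=B(0,C_\epsilon n^{1/\tau})$, with $C_\epsilon\ge2$ so large that $B$ contains the whole sample with probability at least $1-\epsilon$. On that event $d_A=S_{K,B}$. From (ii) and $\int b_J=0$ we get

$$\Big|\int_Bb_J\Big|\le C/n,\qquad E\int_{B^c}e_J^2\le Cm/n.$$

Lemma 2 and (3.1) therefore give

$$\sup_I|\partial^l(d_A-d_I)|=O_p(h_n^4\epsilon_n),\qquad l=0,1.$$

In particular $d_A(h_n)\le Ch_n^4$ with probability tending to one. By Lemma 4 we also have $d_A\ge S_{K,B_0}\ge cm$ throughout $H_n$, with probability tending to one. So $\hat h_0$ is interior to $I$ if $a$ is large enough, and (3.6) with $d_A$ and $\hat h_0$ in place of $CV$ and $\hat h_C$ proves (2.2). Finally,

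$$n^{-1/3}=(h_n^{d/2})^{2/3}(h_n^4)^{1/3}\le r_n.\qquad\square$$

**Proof of Theorem 3.** Again we may assume $\rho_n\ge h_n^d$. Let $G_n(f)$ be the probability in the theorem. We first show that $G_n$ is lower semicontinuous on $\mathcal X$.

Let $f_i\to f$, and fix a sample at whose points $f$ is positive. The functions $d_A$ for $f_i$ converge to the one for $f$ uniformly on $H_n$, so limit points of minimizers are minimizers. If the sample lies in the event for $f$, it therefore lies in the event for $f_i$ for all large $i$. Fatou's lemma gives $\liminf G_n(f_i)\ge G_n(f)$.

Hence the sets

$$U_M=\{f\in\mathcal X:\ G_n(f)>1-1/M\text{ for some }n\ge M\}$$

are open. By contraction and mollification, $C^\infty$ densities supported inside the open unit ball are dense in $\mathcal X$. Any of them can serve as $f_*$ in Steps 1, 3 and 5, with $s=2$. By (3.2), every neighborhood of $f_*$ meets $U_M$. So each $U_M$ is dense, and Baire's theorem applied to $\bigcap_MU_M$ completes the proof. □

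In the lemmas we assume (i) and (ii), with $2<s\le4$ and $h\in H_n$. Constants may depend on $J$, and in Lemmas 1 to 3 they do not depend on $B$. Put $\ell(x)=(1+|x|)^{-d-\tau}$, with $\tau$ replaced by $1$ if it is infinite.

Fix finitely many unit vectors $\omega$ whose second directional derivatives $f_{\omega\omega}$ determine the Hessian. Since $J$ is even, Taylor's formula gives

$$|b_J|\le C\beta,\qquad\text{where }\ \beta=h^2\sum_\omega|f_{\omega\omega}|+h^s\ell\le Ch^2\ell. \tag{3.7}$$

For a ball $B$, set

$$W=\beta^2+v^2+vf,\qquad \eta=m(h^{2s-4}+n^{-1/3})+v^2|B|.$$

**Lemma 1.** *There is a set $A\subset B$, containing the zeros of $f$ in $B$, such that*

$$\int_AW\le C\eta,\qquad \int_{B\setminus A}W^2/f\le Cn\eta^2.$$

**Proof.** For $\phi\ge0$ let

$$\Gamma(\phi)=\int_B\min\Big\{\frac\phi\eta,\ \frac{\phi^2}{n\eta^2f}\Big\},$$

the integrand being $\phi/\eta$ where $f=0$. Put $\Phi=\beta^2+v^2$ and $A=B\cap\{\Phi>n\eta f\}$. It suffices to show $\Gamma(\Phi)\le C$. Indeed this gives $\int_A\Phi\le C\eta$, hence $\int_Af\le C/n$, and it gives $\int_{B\setminus A}\Phi^2/f\le Cn\eta^2$. The term $vf$ is then covered by $vn^{-1/2}\le\eta$.

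Let $\sigma=s-2$ and $g_\omega=|f_{\omega\omega}|\,1\{|f_{\omega\omega}|>h^\sigma\ell\}$. Then

$$\Phi\le C\Big(v^2+h^{2s}\ell^2+\sum_\omega h^4g_\omega^2\Big).$$

The functional $\Gamma$ is increasing, and $\Gamma(\phi_1+\phi_2)\le4\Gamma(\phi_1)+4\Gamma(\phi_2)$. The first two terms above have integral at most $C\eta$ over $B$. It remains to bound $\Gamma(h^4g_\omega^2)$ for one direction $\omega$.

Tile $R^d$ by unit cubes $Q$ with an edge parallel to $\omega$. Let $L_Q=C\sup_Q\ell$ bound the derivatives and Hölder constants of $f$ on $Q$. For $\Lambda=1,\frac12,\frac14,\ldots$ put $t=L_Q(\Lambda/2)^\sigma$ and $Q_\Lambda=Q\cap\{t<|f_{\omega\omega}|\le2^\sigma t\}$. We claim that, for $y>0$,

$$|Q_\Lambda\cap\{f\le y\}|\le C\Lambda^{-1}(y/t)^{1/2}. \tag{3.8}$$

Cut each segment of $Q$ parallel to $\omega$ into at most $C/\Lambda$ pieces, on each of which $f_{\omega\omega}$ is within $t/4$ of an affine function. This is possible because $\sigma\le2$. In each piece, the points of $Q_\Lambda$ are covered by at most two intervals on which $|f_{\omega\omega}|\ge t/2$.

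Now apply the usual sublevel set argument. If $\{f\le y\}$ has length $\lambda>0$ in such an interval, it contains three points at mutual distances at least $\lambda/3$. The second divided difference of $f$ at these points has modulus at least $t/4$ and at most $Cy/\lambda^2$. Thus $\lambda\le C(y/t)^{1/2}$, and Fubini's theorem gives (3.8).

Letting $y\to0$ shows that $g_\omega=0$ almost everywhere on $\{f=0\}$. Also $g_\omega$ vanishes on $Q_\Lambda$ unless $\Lambda\ge ch$. Multiply (3.8) by $y=L_Q^2\Lambda^{2\sigma}/z$ and sum. This gives, for $z>0$,

$$P\big(g_\omega(X_1)^2/f(X_1)>z\big)\le Cz^{-3/2}\sum_QL_Q^{5/2}\sum_{\Lambda\ge ch}\Lambda^{5\sigma/2-1}\le C\Theta z^{-3/2},$$

where $\Theta=1$ if $\sigma>1/2$, and $\Theta=1/h$ otherwise. Put $\xi=h^4g_\omega(X_1)^2/\{n\eta f(X_1)\}$. Integrating the tail bound yields

$$\Gamma(h^4g_\omega^2)\le nE\min(\xi,\xi^2)\le C\big(\Theta^{2/3}n^{-1/3}h^4/\eta\big)^{3/2}.$$

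This is bounded if $\Theta=1$. It is also bounded if $\sigma\le1/2$, since then

$$n^{-1/3}h^{10/3}\le h\,v^{1/3}(h^4)^{2/3}\le hm\le h^{2\sigma}m\le\eta.\qquad\square$$

**Lemma 2.** *For every ball $B$,*

$$E\Big|S_{J,B}-\int_Be_J^2\Big|\le C\eta+Cv\Big|\int_Bb_J\Big|.$$

**Proof.** Put $Y_i(x)=n^{-1}J_h(x-X_i)$, $\kappa=J(0)v$ and $\Psi_j=(e_J-Y_j+\kappa)^2$. Then $\Psi_j$ does not depend on $X_j$, and $\Psi_j(X_j)=e_J(X_j)^2$.

We have $|Y_i|\le Cv$, and (3.7) applied to $J^2$ gives $nEY_i^2\le Cv(f+\beta)\le CW$. Hence each of $e_J$, $e_J-Y_1+\kappa$ and $e_J-Y_1-Y_2+\kappa$ has, at every point, fourth moment at most

$$C\{(\beta+v)^4+W^2+v^2W\}\le CW^2.$$

In particular, the set $A$ of Lemma 1 contributes at most $C\eta$ to the expectations of both $S_{J,B}$ and $\int_Be_J^2$.

Let $G=B\setminus A$ and

$$\xi_j=1_G(X_j)\Psi_j(X_j)/f(X_j)-\int_G\Psi_j.$$

As $f>0$ on $G$, the variable $\xi_j$ has mean zero given the other observations. Also $E\xi_j^2\le C\int_GW^2/f\le Cn\eta^2$.

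For the covariances we use the leave-two-out device of Rogers and Wagner (1978). Define $\Psi_1'$ and $\xi_1'$ by also removing $Y_2$, and $\xi_2'$ by also removing $Y_1$. Conditioning shows that $E\xi_1'\xi_2=E\xi_1\xi_2'=E\xi_1'\xi_2'=0$. Therefore

$$|E\xi_1\xi_2|=|E(\xi_1-\xi_1')(\xi_2-\xi_2')|\le E(\xi_1-\xi_1')^2\le\int_GE(\Psi_1-\Psi_1')^2/f.$$

Here $\Psi_1-\Psi_1'=Y_2\{2(e_J-Y_1-Y_2+\kappa)+Y_2\}$. By independence its second moment is at most $CW^2/n$. Thus $|E\xi_1\xi_2|\le C\eta^2$, and $E|n^{-1}\sum\xi_j|\le C\eta$.

It remains to integrate over $G$ the identity

$$n^{-1}\sum_j\Psi_j-e_J^2=2\kappa e_J+\kappa^2-\frac2n(e_J+\kappa)\Big(e_J+f\int J\Big)+\frac1n\sum_jY_j^2.$$

The variable $\int_Ge_J$ has variance at most $C/n$ and mean $\int_Bb_J-\int_Ab_J$. Since $v\int_A|b_J|\le C\int_AW\le C\eta$, the first term satisfies the asserted bound. The second contributes at most $Cv^2|B|$. The last two have expected modulus at most

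$$Cn^{-1}\Big(\int_BW+\sup W^{1/2}\Big)\le Cn^{-1}(m+v^2|B|+m^{1/2})\le C\eta,$$

because $m\ge1/n$. □

**Lemma 3.** *Let $B$ be a ball or $R^d$, and let $0\le l\le3$. Uniformly in $f$ and $h$,*

$$E\,\partial^l\!\int_Be_K^2=\partial^l\mu_B+o(m),\qquad \mathrm{Var}\Big(\partial^l\!\int_Be_K^2\Big)\le Cm^2h^d.$$

*There is also a random variable $Z$, not depending on $h$, with $E|\partial^l(CV-d_I-Z)|\le Cmh^{d/2}$.*

**Proof.** These are the standard calculations of Hall and Marron (1987a), made uniform. We have

$$E\int_Be_Je_{J'}=\int_Bb_Jb_{J'}+v\int JJ'\int_Bf+O(vh^2+n^{-1}),$$

and $b_{T^lK}=2^lkh^2\Delta f+O(h^s\ell)$. Leibniz's rule gives the first assertion.

With $\bar Y_i=Y_i-EY_i$, the random part of $\int_Be_J^2$ is

$$2\sum_i\int_Bb_J\bar Y_i+\sum_{i\ne j}\int_B\bar Y_i\bar Y_j+\sum_i\int_B\bar Y_i^2.$$

The three sums have variances at most $Ch^4/n$, $Cv/n$ and $Cv^2/n$. Since $m/n=mvh^d\le m^2h^d$, the second assertion follows.

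Finally, Hoeffding's decomposition gives

$$CV-d_I=Z-\frac2n\sum_j\{b_K(X_j)-Eb_K(X_j)\}-2U,$$

where $Z$ does not depend on $h$ and $U$ is the degenerate part of the $U$-statistic with kernel $K_h(x-y)$. The last two terms are centered, with variances at most $Ch^4/n$ and $Cv/n$. Applying $\partial^l$ only replaces $K$ by $T^lK$. □

**Lemma 4.** *Let $B$ be a fixed ball, and let $F$ be any of $S_{K,B}-\mu_B$, $d_I-\mu_{R^d}$ and $CV-Z-\mu_{R^d}$. For $l=0,1,2$,*

$$\sup_{h\in H_n}|\partial^lF|/m\to0$$

*in probability, uniformly over $\mathcal F$. Moreover, for each fixed $a>1$, the suprema of $S_{K,B}$ and $S_{TK,B}$ over $[h_n/a,ah_n]$ are $O_p(h_n^4)$, uniformly over $\mathcal F$.*

**Proof.** On $H_n$ we have $h\le n^{-\delta}$ and $v\le n^{-d\delta}$, and $|\int_Bb_J|\le Ch^2$ by (3.7). By Lemmas 2 and 3, $F$ is the sum of a deterministic part and a random part. The derivatives of order $0$ to $3$ of the first are $o(m)$. Those of the second have expected modulus $O(mn^{-\epsilon})$ for some $\epsilon>0$.

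Cover $H_n$ by $O(\log n)$ subintervals whose endpoints have ratio two, and apply (3.1) and Markov's inequality on each. This proves the first assertion. The second follows from (3.1) and the bounds $ES_{J,B}\le C\int_BW\le Cm$ and $|\partial S_{J,B}|\le S_{J,B}+S_{TJ,B}$. □
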